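\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{mathtools,xspace,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\PlP}{$\mathcal P$\xspace}
\newcommand{\PlQ}{$\mathcal Q$\xspace}
\newcommand{\etal}{\emph{et al.}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\hY}{\widehat Y}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\osc}{osc}
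\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The One-Round Discrete Voronoi Game on a Line\\ in Truly Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-round discrete Voronoi game on a line is played on a multiset of $n$ voters. Player \PlP places $k$ points, player \PlQ answers with $\ell$ points, and each voter goes to the owner of the nearest point, with ties going to \PlP. De Berg, Kisfaludi-Bak and Mehr computed the number of voters that \PlP can guarantee in $O(kn^4)$ time, and asked for a faster algorithm.

We give a Las Vegas algorithm on the real RAM that computes this number, for all $k$ and $\ell$ simultaneously, in $O(n^{2.9999})$ expected time. Our main contribution is a deterministic reduction: if the $(\min,+)$-product of real $n\times n$ matrices takes $O(n^{3-\eps})$ time, with $0<\eps\leq1$, then the game takes $O(n^{3-\eps/16}\log^2 n)$ time. The stated bound follows from the recent $(\min,+)$-product algorithm of Alman and Vassilevska Williams. We also give a deterministic algorithm, without matrix multiplication, that solves the game for given $k<n$ and $\ell$ in $O((n^3/k)\log n\log 2\Delta)$ time, where $\Delta$ is the spread of the voters. This is near-quadratic when $k=\Omega(n)$ and the spread is polynomial.
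\end{abstract}

\section{Introduction}
A Voronoi game models two competitors who open facilities in a common market, where every customer goes to the nearest facility. In the game of Ahn~\etal~\cite{ahn} the players take turns, and the payoff is the size of the region that a player controls. Cheong~\etal~\cite{cheong} and Fekete and Meijer~\cite{fekete} studied the one-round version, in which the second player sees all facilities of the first player before she places any of her own.

\mypara{One-round discrete Voronoi games.}
In the discrete version the market is a multiset $V$ of $n$ points in $\Reals^d$, called \emph{voters}. Player \PlP chooses a set $P$ of $k\geq1$ points, his \emph{strategy}, and player \PlQ then chooses a set $Q$ of $\ell\geq1$ points. The \emph{value} of the game is
\[
\Gamma_{k,\ell}(V):=\max_{|P|=k}\ \min_{|Q|=\ell}\ \big|\{v\in V:\dist(v,P)\leq\dist(v,Q)\}\big|,
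\]
where voters are counted with multiplicity. A strategy attaining the maximum is \emph{optimal}, and \PlP wins the game if $\Gamma_{k,\ell}(V)\geq n/2$. This paper is about computing the value and an optimal strategy for $d=1$. We work on the real RAM with $O(\log n)$-bit words. Our own procedures only add, subtract and compare real numbers.

\mypara{Previous work.}
Banik, Bhattacharya and Das~\cite{banik} solved the game on a line for $k=\ell$, in time exponential in $k$. De Berg, Kisfaludi-Bak and Mehr~\cite{bkm} found an $O(kn^4)$ algorithm for arbitrary $k$ and $\ell$, and posed the problem of finding a simpler or faster one. To our knowledge their bound has remained the best one for general $k$ and $\ell$. They also proved $\Sigma_2^P$-hardness for $d\geq 2$.

In location theory the game on a line is the absolute $(\ell|k)$-centroid problem on a path. Spoerhase and Wirth~\cite{sw} described the optimal reply of \PlQ, and gave a polynomial algorithm for the variant in which points must be placed on vertices. They also showed that the absolute problem is NP-hard when multiplicities are written in binary, so it matters that $n$ counts multiplicities. For the special case $\ell=1$, Lazar and Tamir~\cite{lt} obtained $O(kn\log^2n)$ time and Maharaj~\cite{maharaj} recently obtained $O(n\log n)$.

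The \emph{$(\min,+)$-product} of two $\mu\times\mu$ matrices $A$ and $B$ has entries $\min_s(A_{is}+B_{sj})$. Alman and Vassilevska Williams~\cite[Theorem~2]{avw} showed that it can be computed
\begin{itemize}
\item for real entries, by a Las Vegas algorithm in $O(\mu^{2.998})$ expected time;
\item for integer entries of absolute value $\mu^{O(1)}$, deterministically in $O(\mu^{2.9995})$ time.
\end{itemize}
Chan, Itakura, Ma and Yu~\cite[Section~4]{chan} gave a deterministic algorithm for real entries with running time $O(\mu^{3-\eps})$ for some constant $\eps>0$. See \cite{ez,sy} for further improvements.

\mypara{Our results.}
We show that the game on a line can be solved in truly subcubic time, without any assumption on $k$, $\ell$, the coordinates or the multiplicities. More precisely, an $O(\mu^{3-\eps})$ algorithm for the real $(\min,+)$-product, with $0<\eps\leq 1$, yields all values $\Gamma_{k,\ell}(V)$ with $1\leq k,\ell\leq n$ in $O(n^{3-\eps/16}\log^2n)$ total time (Theorem~\ref{thm:main}). With the results above this gives $O(n^{2.9999})$ expected time, and also a deterministic truly subcubic algorithm (Corollary~\ref{cor:main}).

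We begin with a dynamic program that has $O(n\log n)$ rows of length $n+1$. From~\cite{bkm} it takes the ideas of guessing a threshold for the gains of \PlQ and of pushing the last point of \PlP to the right. It treats the threshold as a price, which is a standard device for minimizing a sum of largest terms~\cite{ot,pa}; Spoerhase and Wirth~\cite{sw} used optimization of such sums for their vertex-restricted variant.

Evaluating this program term by term costs cubic time, up to logarithmic factors, and the main work is to do better. Each row is obtained from the previous one by an operation resembling a $(\max,+)$-convolution. Convolutions reduce to matrix products~\cite{bremner}, but here the kernel depends on the real numbers stored in the row, so the rows do not share a matrix. We show that after a coarse approximation has removed the irrelevant terms, almost all remaining terms can be covered by small matrices from a limited collection. Each matrix is described by two \emph{pivot} points, and a monotonicity argument bounds the number of matrices. Vectors that need the same matrix are then multiplied together. Coarse approximation followed by pivoting comes from the work of Bringmann~\etal~\cite{bgsv} on bounded-difference matrices. Our entries are arbitrary reals, however, and we use pivots to choose the rows and columns of a matrix rather than to make its entries small.

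The saving in the exponent is small, and the algorithm inherits the large constants of~\cite{avw}. Our second algorithm is elementary, and it saves much more when $k$ is large and the spread is moderate. Here the \emph{spread} $\Delta$ is the ratio of the largest to the smallest positive distance between voters. For $k<n$ we solve the game deterministically in $O((n^3/k)\log n\log2\Delta)$ time (Theorem~\ref{thm:spread}). For polynomially bounded integer coordinates and $k=\Omega(n)$ this is $O(n^2\log^2n)$, where the bound of~\cite{bkm} is $O(n^5)$.

\section{A truly subcubic algorithm for \texorpdfstring{$d=1$}{d=1}}\label{sec:main}

\subsection{Notation and basic properties}
Let $v_1\leq\dots\leq v_n$ be the voters and let $w:=v_n-v_1$. If $w=0$ then \PlP wins all voters, so assume $w>0$. Increasing $k$ or $\ell$ beyond $n$ does not change the value, so assume $k,\ell\leq n$. We introduce sentinels, which are not voters: $v_0:=v_1-3w$, and $v_i:=v_n+3w$ for all $i>n$. The interval $D:=[v_0,v_{n+1}]$ has length $\Lambda:=7w$. For $x\in D$, let $r(x)$ be the number of voters $v\leq x$ and let $r^-(x)$ be the number of voters $v<x$.

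\mypara{Gains.}
For $x,y\in D$, the \emph{gap} $(x,y)$ is the open interval from $x$ to $y$; it is empty if $x\geq y$. It contains
\[
N(x,y):=\max\{0,\;r^-(y)-r(x)\}
\]
voters. Let $a(x,y)$ be the largest $t$ such that the gap contains voters $v_s,\dots,v_{s+t-1}$ with $2(v_{s+t-1}-v_s)<y-x$, and let $a(x,y):=0$ if the gap has no voters. If $x$ and $y$ are consecutive points of \PlP, then \PlQ can win $a(x,y)$ voters of the gap with one point, and all $N(x,y)$ with two. We call $a(x,y)$ and $N(x,y)-a(x,y)$ the two \emph{gains} of the gap. Splitting the gap at its midpoint shows that $a\geq N-a$. If $x=v_0$ or $y=v_{n+1}$ then $a=N$, so these gaps behave like unbounded ones.

The following description of the best reply is due to Spoerhase and Wirth~\cite{sw}. It also appears in \cite[Section~2.1]{bkm}, and \cite[Theorem~1]{maharaj} has a detailed proof.

\begin{lemma}\label{lem:reply}
Let $v_0=p_0\leq p_1\leq\dots\leq p_{k+1}=v_{n+1}$. The maximum number of voters that \PlQ can win with $\ell$ points against $\{p_1,\dots,p_k\}$ is the sum of the $\ell$ largest gains of the gaps $(p_j,p_{j+1})$, $0\leq j\leq k$, where the list of gains is padded with zeros if necessary.
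\end{lemma}

Allowing repeated points is harmless, since an extra point never hurts \PlP. Restricting \PlP to $D$ is harmless too, since moving a point to the nearest point of $D$ takes it no farther from any voter.

\mypara{Load, cost and reach.}
For an integer \emph{threshold} $\tau\geq0$ we define the \emph{load} and the \emph{cost} of a gap as
\[
\lambda_\tau(x,y):=\max\{a(x,y),\,N(x,y)-\tau\},\qquad
\cost_\tau(x,y):=\max\{0,\,\lambda_\tau(x,y)-\tau\}.
\]
Call a function on $D\times D$ \emph{monotone} if it is non-increasing in its first argument and non-decreasing in its second. The functions $N$, $a$, $\lambda_\tau$ and $\cost_\tau$ are monotone. For an integer $t\geq0$ define the \emph{reach}
\[
R_\tau(x,t):=\max\{y\in D:\lambda_\tau(x,y)\leq t\}.
\]
The maximum exists because the condition $\lambda_\tau(x,y)>t$ is open in $y$. We have $R_\tau(x,t)\geq x$, and $R_\tau$ is non-decreasing in $x$ and in $t$. (A similar function drives the greedy algorithms for $\ell=1$; see~\cite{maharaj}.)

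The entries of our matrices will be the following numbers. For $0\leq i,i'\leq n$ and an integer $t$, let
\[
W_\tau(i,i',t):=
\begin{cases}
-2\Lambda&\text{if $t<0$ or $i'-i-t>\tau$,}\\
\min\big(\{\Lambda\}\cup\{2(v_{s+t}-v_s): i<s\leq i'-t\}\big)&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:reach}
Let $x,y\in D$ and $t\geq0$.
\begin{enumerate}
\item[(i)] $\lambda_\tau(x,y)\leq t$ if and only if $y\leq x+W_\tau(r(x),r^-(y),t)$.
\item[(ii)] For $0\leq i'\leq n$, the number $\min\{v_{i'+1},\,x+W_\tau(r(x),i',t)\}$ is at most $R_\tau(x,t)$. It is at least $y$ if $y\leq R_\tau(x,t)$ and $i'=r^-(y)$.
\item[(iii)] After $O(n^2\log n)$ preprocessing, we can evaluate $W_\tau$ in $O(1)$ time, and $a$, $\lambda_\tau$ and $R_\tau$ in $O(\log n)$ time, for any $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $r^-(y)-r(x)>t+\tau$, both conditions fail. Otherwise $N(x,y)-\tau\leq t$, and both conditions say that $y-x\leq2(v_{s+t}-v_s)$ for all voters $v_s,\dots,v_{s+t}$ in the gap.

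(ii) Call the number $y'$. If $y'\leq x$, the first claim is clear. Otherwise $y'\in D$ and $r^-(y')\leq i'$. Since $W_\tau$ is non-increasing in $i'$, part (i) gives $\lambda_\tau(x,y')\leq t$. The second claim follows from (i) and from $y\leq v_{r^-(y)+1}$.

(iii) For each $t\leq n$ build a range-minimum table on the sequence $(v_{s+t}-v_s)_s$. This gives $W_\tau$. We obtain $\lambda_\tau$, and $a=\lambda_n$, by binary search on $t$ using (i). To obtain $R_\tau(x,t)$, find by binary search the largest $i'\in\{0,\dots,n\}$ with $\lambda_\tau(x,v_{i'})\leq t$, with the ranks $r^-(v_{i'})$ precomputed. By (i), the reach is the larger of $v_{i'}$ and the number in (ii).
\end{proof}

We will use two counting facts. A set of integer pairs is a \emph{chain} if any two of its pairs are comparable coordinatewise. The pairs in a chain have distinct coordinate sums, which gives the first fact.

\begin{observation}\label{obs:chain}
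A chain whose coordinates lie in ranges of $s$ and $s'$ consecutive integers has at most $s+s'$ elements.
\end{observation}

The second fact plays the role of the complexity bound for the gain map in~\cite{bkm}. Write $\osc(f,A\times B)$ for the difference between the largest and smallest value of $f$ on $A\times B$.

\begin{lemma}\label{lem:osc}
Let $f$ be a monotone integer-valued function with $\osc(f,D\times D)\leq\rho$. Let $A_1,\dots,A_s$ be non-empty intervals in $D$ such that no point of $A_i$ lies to the right of a point of $A_{i+1}$, and let $B_1,\dots,B_{s'}$ be another such sequence. Then $\sum_{i,j}\osc(f,A_i\times B_j)\leq(s+s')\rho$.
\end{lemma}
\begin{proof}
Every value of $f$ on $A_{i-1}\times B_{j+1}$ is at least every value on $A_i\times B_j$. Hence the terms with a fixed sum $i+j$ add up to at most $\rho$.
\end{proof}

\subsection{The subproblems for a dynamic-programming solution}
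A \emph{partial strategy} of length $j$ is a sequence $v_0=p_0\leq p_1\leq\dots\leq p_j$ in $D$. Its \emph{$\tau$-cost} is $\sum_{i=1}^{j}\cost_\tau(p_{i-1},p_i)$.

\begin{definition}
For $0\leq c\leq n$, let $X_{\tau,j}(c)$ be the largest endpoint $p_j$ of a partial strategy of length $j$ and $\tau$-cost at most $c$. The non-decreasing sequence $X_{\tau,j}(0),\dots,X_{\tau,j}(n)$ is the \emph{row} $(\tau,j)$.
\end{definition}

\begin{lemma}\label{lem:dp}
We have $X_{\tau,0}(c)=v_0$ and
\begin{equation}\label{eq:dp}
X_{\tau,j+1}(c')=\max_{0\leq c\leq c'}R_\tau\big(X_{\tau,j}(c),\,c'-c+\tau\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:value}
n-\Gamma_{k,\ell}(V)=\min\big\{\ell\tau+c\ :\ 0\leq\tau\leq \tfrac{n}{k+1},\ \ 0\leq c\leq n,\ \ X_{\tau,k+1}(c)=v_{n+1}\big\}.
\end{equation}
If $(\tau,c)$ attains this minimum, then the points $p_1,\dots,p_k$ of a partial strategy realizing $X_{\tau,k+1}(c)$ are optimal for \PlP.
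\end{lemma}
\begin{proof}
For $e\geq0$, the conditions $\cost_\tau(x,y)\leq e$ and $y\leq R_\tau(x,e+\tau)$ are equivalent. So every term of \eqref{eq:dp} is the endpoint of a partial strategy of length $j+1$ and cost at most $c'$. Conversely, take such a partial strategy and let $c$ be the cost of its first $j$ gaps. Then $p_j\leq X_{\tau,j}(c)$, and $p_{j+1}\leq R_\tau(p_j,c'-c+\tau)\leq R_\tau(X_{\tau,j}(c),c'-c+\tau)$. By induction, this proves \eqref{eq:dp} and the existence of the maxima.

For non-negative integers $\gamma_1\geq\gamma_2\geq\cdots$ and any $\tau\geq0$ we have
\[
\gamma_1+\dots+\gamma_\ell\leq\ell\tau+\sum_i\max\{0,\gamma_i-\tau\},
\]
with equality for $\tau=\gamma_\ell$. As $a\geq N-a$, the two gains of a gap contribute $\max\{0,a-\tau,N-2\tau\}=\cost_\tau$ to the sum on the right. By Lemma~\ref{lem:reply}, the number of voters that \PlQ can win against a strategy is therefore the minimum, over $\tau$, of $\ell\tau$ plus the $\tau$-cost of its $k+1$ gaps.

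It remains to justify the ranges in \eqref{eq:value}. Let $T:=\floor{n/(k+1)}$. The points $p_j:=v_{j(T+1)}$ leave at most $T$ voters in every gap, so $n-\Gamma_{k,\ell}(V)\leq\min\{\ell T,n\}$. An optimal pair $(\tau,c)$ thus has $\tau\leq T$ and $c\leq n$.
\end{proof}

To handle all $k\leq n$ at once we compute the rows $(\tau,j)$ with $1\leq j\leq n+1$ and $0\leq\tau\leq n/j$. There are $O(n\log n)$ of them. Note that $\ell$ appears only in \eqref{eq:value}.

\subsection{Chunks and their profiles}\label{sec:chunks}
Suppose from now on that a $(\min,+)$-product of size $\mu$ takes $O(\mu^{3-\eps})$ time, where $0<\eps\leq1$. By negating the entries we can also compute $(\max,+)$-products. Set
\[
g:=\floor{n^{\eps/32}},\qquad h:=g^2,\qquad M:=\lceil n^{1/4}/g\rceil,\qquad m:=gM .
\]
Then $h=\Theta(n^{\eps/16})$, $m=\Theta(n^{1/4})$, and
\begin{equation}\label{eq:param}
h^4\leq m^{\eps}\leq m .
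\end{equation}
We want to save a factor $h$ in the evaluation of \eqref{eq:dp}. To this end we cut the rows into short parts.

\begin{definition}
A \emph{chunk} consists of a threshold $\tau$ and a non-empty set of \emph{sources} $(c,x_c)$, where $c$ ranges over a subset of $\{0,\dots,m-1\}$. The points $x_c\in D$ are non-decreasing in $c$, and $\floor{r(x_c)/m}$ has the same value $\alpha$ for all of them. The \emph{profile} of the chunk is
\[
Y(u):=\max_c R_\tau(x_c,u-c)\qquad(u\geq m).
\]
\end{definition}

We need $Y(u)$ for $m\leq u\leq2n$, which involves $O(nm)$ terms. We maintain an array $\hY$ with $\hY\leq Y$. To \emph{offer} a number $y$ to $u$ means to replace $\hY(u)$ by $\max\{\hY(u),y\}$.

\mypara{Pieces.}
Partition the sources into \emph{source pieces} according to the pair $(\floor{c/g},\floor{r(x_c)/g})$. These pairs form a chain, so there are at most $2M$ source pieces. Let $(c_S,x_S)$ be the last source of a piece $S$. For each multiple $b\geq m$ of $g$, put
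\[
\lo(S,b):=R_\tau(x_S,b-c_S),\qquad \hi(S,b):=\lo(S,b+2g),\qquad L(b):=\max_S\lo(S,b).
\]
Let $b\leq u<b+g$. Then $L(b)\leq Y(u)$, and we initialize $\hY(u):=L(b)$. A source $(c,x_c)\in S$ has $x_c\leq x_S$ and $c>c_S-g$, so
\begin{equation}\label{eq:hi}
R_\tau(x_c,u-c)\leq\hi(S,b)\leq L(b+2g).
\end{equation}

For $0\leq q\leq n/g$ let $J_q:=(v_{qg},v_{(q+1)g}]$. These intervals partition $D\setminus\{v_0\}$, and $\floor{r^-(y)/g}=q$ for $y\in J_q$. A \emph{target piece} is a pair $F=(b,q)$, with $b$ a multiple of $g$ in $[m,2n]$, such that $J_q$ meets $(L(b),L(b+2g)]$. We join $F$ by an \emph{edge} to each source piece $S$ for which $J_q$ meets $(L(b),\hi(S,b)]$. Every target piece has at least one edge.

An edge between $S$ and $F=(b,q)$ is \emph{served} if $\hY(u)\geq y$ whenever $b\leq u<b+g$, $y\in J_q$, and $y\leq R_\tau(x_c,u-c)$ for some source of $S$. We can serve an edge \emph{directly}, in $O(g^2\log n)$ time, by offering all these reaches.

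Finally, we partition the target pieces into \emph{jobs} according to the values $u_0:=m\floor{b/m}$ and $\beta:=\floor{q/M}$. The edges of a job are those incident to its target pieces, and the triple $(\alpha,\beta,u_0)$ is its \emph{tile}.

\begin{lemma}\label{lem:pieces}
\begin{enumerate}
\item[(i)] Once all edges are served, $\hY(u)=Y(u)$ for $m\leq u\leq 2n$.
\item[(ii)] Each target piece $F=(b,q)$ has a point $y_F\in J_q$ such that, for every $S$ adjacent to $F$,
\begin{equation}\label{eq:edge}
b-c_S<\lambda_\tau(x_S,y_F)\leq b-c_S+2g .
\end{equation}
\item[(iii)] A chunk has $O(n/m)$ jobs, each with at most $4M$ target pieces. The pieces, edges, jobs and points $y_F$ can be found in $O((nm/h)\log n)$ time.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $b\leq u<b+g$ and suppose $Y(u)>L(b)$. Let $S$ contain a source attaining $Y(u)$, and let $Y(u)\in J_q$. By \eqref{eq:hi}, $(b,q)$ is a target piece adjacent to $S$. Serving this edge gives $\hY(u)\geq Y(u)$.

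(ii) Let $y_F$ be the minimum of $v_{(q+1)g}$ and the values $\hi(S,b)$ over the neighbors $S$ of $F$. Then $y_F\in J_q$, and every neighbor satisfies $\lo(S,b)\leq L(b)<y_F\leq\hi(S,b)$. By the definition of the reach this gives \eqref{eq:edge}.

(iii) For a fixed parity of $b/g$, the intervals $(L(b),L(b+2g)]$ are disjoint and ordered from left to right. Hence the pairs $(b/g,q)$ of all target pieces form two chains. By Observation~\ref{obs:chain} there are $O(n/g)$ target pieces, $O(n/m)$ jobs, and at most $4M$ target pieces per job. We evaluate $O(Mn/g)=O(nm/h)$ reaches and test as many pairs for adjacency.
\end{proof}

\mypara{Easy and hard jobs.}
For a tile $(\alpha,\beta,u_0)$, let $a^-$ and $a^+$ be the minimum and maximum of $a$ on the box $[v_{\alpha m},v_{(\alpha+1)m}]\times[v_{\beta m},v_{(\beta+1)m}]$. By monotonicity they are attained at corners. For a job with this tile, the box contains $(x_c,y)$ for every source and every $y\in J_q$, where $(b,q)$ is any piece of the job. The job is \emph{easy} if $a^+\leq u_0-m$, and \emph{hard} otherwise.

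\begin{lemma}\label{lem:easy}
All edges of the easy jobs of a chunk can be served in $O(n\log n)$ time. The hard jobs of all possible chunks have only $O(n^2/m^2)$ different tiles.
\end{lemma}
\begin{proof}
Let $(c^*,x^*)$ be a source maximizing $r(x_c)-c$, and offer $R_\tau(x^*,u-c^*)$ to every $u$. Consider an edge of an easy job, and $u$, $y$, $c$ as in the definition of serving. Then $a(x^*,y)\leq u_0-m\leq u-c^*$. Also,
\[
r^-(y)-r(x^*)\leq r^-(y)-r(x_c)+c-c^*\leq u-c^*+\tau .
\]
So $y\leq R_\tau(x^*,u-c^*)$, and the edge is served.

A hard job has an edge, and \eqref{eq:edge} gives $a^-\leq\lambda_\tau(x_S,y_F)\leq b+2g\leq u_0+2m$. Thus $u_0$ is a multiple of $m$ with $a^--2m\leq u_0<a^++m$. For given $\alpha$ and $\beta$ this leaves at most $(a^+-a^-)/m+4$ choices. There are $O(n^2/m^2)$ pairs $(\alpha,\beta)$, and by Lemma~\ref{lem:osc} their differences $a^+-a^-$ sum to $O(n^2/m)$.
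\end{proof}

\subsection{Serving hard jobs with shared matrices}
We now show that hard jobs, possibly from different chunks and with different thresholds, can share their matrices.

\mypara{Types.}
Consider a hard job with tile $(\alpha,\beta,u_0)$ and threshold $\tau$. Let $E:=[u_0-m,u_0+2m]$; note that $u_0\geq m$. Suppose that
\begin{equation}\label{eq:range}
\floor{i/m}=\alpha,\qquad\floor{i'/m}=\beta,\qquad t\in E .
\end{equation}
Then $i'-i-t$ lies strictly between $\sigma_0-3m$ and $\sigma_0+2m$, where $\sigma_0:=(\beta-\alpha)m-u_0$. Put
\[
\sigma:=\max\{0,\ \med(\sigma_0-3m,\ \tau,\ \sigma_0+2m)\}.
\]
Under \eqref{eq:range}, we have $i'-i-t>\tau$ if and only if $i'-i-t>\sigma$. Therefore
\begin{equation}\label{eq:same}
W_\tau(i,i',t)=W_\sigma(i,i',t)\qquad\text{whenever \eqref{eq:range} holds.}
\end{equation}
We call $(\alpha,\beta,u_0,\sigma)$ the \emph{type} of the job. A tile allows $O(m)$ values of $\sigma$, so by Lemma~\ref{lem:easy} there are $O(n^2/m)$ types.

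The type determines the function
\[
\kappa(x,y):=\med\big(u_0-m,\ \lambda_\sigma(x,y),\ u_0+2m\big),
\]
which is monotone and has oscillation at most $3m$. For an edge of the job, both bounds in \eqref{eq:edge} lie in $E$. By \eqref{eq:same} and Lemma~\ref{lem:reach}(i), inequality \eqref{eq:edge} then holds for $\lambda_\sigma$ as well. Hence every edge between $S$ and $F=(b,q)$ satisfies
\begin{equation}\label{eq:tight}
b-c_S<\kappa(x_S,y_F)\leq b-c_S+2g .
\end{equation}

\mypara{Pivots and requests.}
A \emph{request} of a job is a tuple $(S_0,F_0,\cS,\cF)$ in which $S_0$ and $F_0$ are adjacent pieces, $\cS$ is a set of neighbors of $F_0$, and $\cF$ is a set of neighbors of $S_0$. All target pieces here belong to the job. We call $S_0$ and $F_0$ the \emph{pivots}. The request \emph{covers} the edges between $\cS$ and $\cF$.

\begin{lemma}\label{lem:cover}
In $O(m^2/h)$ time we can find at most $8h^2$ requests that cover all but at most $6M^2/h$ edges of a job.
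\end{lemma}
\begin{proof}
Scan the target pieces of the job. If the current piece $F_0$ has at least $M/h$ neighbors that are not yet in a group, let these neighbors form a group $\cS$ with pivot $F_0$. This creates at most $2h$ disjoint groups. Afterwards each target piece has fewer than $M/h$ ungrouped neighbors, which accounts for at most $4M^2/h$ edges.

Now treat each group $\cS$ separately, starting with all target pieces unmarked. Scan the pieces $S_0\in\cS$. If $S_0$ has at least $M/h$ unmarked neighbors in the job, let $\cF$ be the set of these neighbors, mark them, and output $(S_0,F_0,\cS,\cF)$. The pivots are adjacent because $S_0\in\cS$. We output at most $4h$ requests per group. Afterwards each piece of $\cS$ has fewer than $M/h$ uncovered edges, which accounts for at most $2M^2/h$ edges over all groups. The time is $O(M^2+hM)=O(m^2/h)$.
\end{proof}

We turn a request into a vector--matrix product. Write $(c_0,x_0):=(c_{S_0},x_{S_0})$ and $y_0:=y_{F_0}$.
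\begin{itemize}
\item Each source $(c,x_c)$ in a piece of $\cS$ gives an \emph{input label} $(r(x_c),\,c-c_0)$, with value $x_c$.
\item Each piece $(b,q)\in\cF$ gives the \emph{output labels} $(i',\,u-c_0)$ with $b\leq u<b+g$, $\floor{i'/g}=q$ and $i'\leq n$.
\item The matrix entry for an input label $(i,\gamma)$ and an output label $(i',\gamma')$ is $W_\sigma(i,i',\gamma'-\gamma)$.
\end{itemize}
At the output label $(i',u-c_0)$, the $(\max,+)$-product of the vector of values with this matrix is
\[
Z(i',u)=\max_c\big(x_c+W_\sigma(r(x_c),i',u-c)\big),
\]
where $c$ ranges over the sources in $\cS$. Since $u-c\in E$, equation \eqref{eq:same} lets us replace $\sigma$ by $\tau$. Lemma~\ref{lem:reach}(ii) now gives the following.

\begin{observation}\label{obs:serve}
Offering $\min\{v_{i'+1},Z(i',u)\}$ to $u$, for all output labels $(i',u-c_0)$ of a request, preserves $\hY\leq Y$ and serves all edges covered by the request.
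\end{observation}

\mypara{Keys.}
A matrix entry depends only on $\sigma$ and its two labels. What we still need is that many requests draw their labels from the same small sets. For a fixed type, define $\xi_s:=v_{\alpha m+sg}$ and $\eta_s:=v_{\beta m+sg}$ for $0\leq s\leq M$, and let
\[
\Psi(x):=\sum_{s=0}^M\kappa(x,\eta_s),\qquad \Phi(y):=\sum_{s=0}^M\kappa(\xi_s,y).
\]
The \emph{key} of a request consists of the type of its job and the three integers
\[
\floor{\Psi(x_0)/m},\qquad\floor{\Phi(y_0)/m},\qquad z:=\kappa(x_0,y_0).
\]
It can be computed in $O(M\log n)$ time. The next lemma is the heart of the reduction.

\begin{lemma}\label{lem:keys}
There are $O(n^2M)$ possible keys. All requests with a given key together use at most $9mg$ input labels and at most $7mg$ output labels.
\end{lemma}
\begin{proof}
Fix a type. The function $\Psi$ is non-increasing, $\Phi$ is non-decreasing, and each varies by at most $3m(M+1)$. So the level sets of $\floor{\Psi/m}$ partition $D$ into $O(M)$ intervals, and so do those of $\floor{\Phi/m}$. For a pair $A,B$ of these intervals, $z$ has at most $\osc(\kappa,A\times B)+1$ possible values. By Lemma~\ref{lem:osc} the type has $O(Mm+M^2)=O(Mm)$ keys. Multiplying by the $O(n^2/m)$ types proves the first claim.

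Now fix a key and a finite collection of requests with this key. Let $x^-$ and $x^+$ be the smallest and largest of their points $x_0$, and define $y^-$ and $y^+$ similarly. Then
\[
\Psi(x^-)-\Psi(x^+)<m\qquad\text{and}\qquad\Phi(y^+)-\Phi(y^-)<m .
\]

\emph{Output labels.} Consider a label $(i',u-c_0)$ arising from a piece $F=(b,q)$. Write $q=\beta M+s$ with $0\leq s<M$, so that $\eta_s<y_F\leq\eta_{s+1}$. The piece $F$ is adjacent to $S_0$, so \eqref{eq:tight} gives
\[
\kappa(x_0,y_F)-2g\leq u-c_0<\kappa(x_0,y_F)+g .
\]
By monotonicity, $\kappa(x^+,\eta_s)\leq\kappa(x_0,y_F)\leq\kappa(x^-,\eta_{s+1})$. For each $s$ there are at most $g$ choices of $i'$. The number of output labels is thus at most
\[
g\sum_{s=0}^{M-1}\big(\kappa(x^-,\eta_{s+1})-\kappa(x^+,\eta_s)+3g\big).
\]
Split each difference as
\[
\big[\kappa(x^-,\eta_{s+1})-\kappa(x^-,\eta_s)\big]+\big[\kappa(x^-,\eta_s)-\kappa(x^+,\eta_s)\big].
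\]
The first brackets telescope to at most $3m$. The second brackets sum to at most $\Psi(x^-)-\Psi(x^+)<m$. The total is at most $g(4m+3gM)=7mg$.

\emph{Input labels.} Consider a label $(r(x_c),c-c_0)$ arising from a source in a piece $S$. Write $\floor{r(x_c)/g}=\alpha M+s$ with $0\leq s<M$. The source $(c_S,x_S)$ has the same $s$, so $\xi_s\leq x_S\leq\xi_{s+1}$. Both $S$ and $S_0$ are adjacent to $F_0$. Subtracting their two instances of \eqref{eq:tight}, and using $c_S-g<c\leq c_S$, we get
\[
z-\kappa(x_S,y_0)-3g<c-c_0<z-\kappa(x_S,y_0)+2g .
\]
Here $z$ is fixed by the key, and $\kappa(\xi_{s+1},y^-)\leq\kappa(x_S,y_0)\leq\kappa(\xi_s,y^+)$. The number of input labels is thus at most
\[
g\sum_{s=0}^{M-1}\big(\kappa(\xi_s,y^+)-\kappa(\xi_{s+1},y^-)+5g\big)
\leq g\big(\Phi(y^+)-\Phi(y^-)+3m+5gM\big)\leq9mg,
\]
where we split each difference at $\kappa(\xi_s,y^-)$.
\end{proof}

\begin{lemma}\label{lem:batch}
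The profiles of any $K=n^{O(1)}$ chunks can be computed, for $m\leq u\leq2n$, in total time
\[
O\big(K(nm/h)\log n+n^2m^4/h^3\big).
\]
\end{lemma}
\begin{proof}
For each chunk, construct the pieces and jobs, and serve the easy jobs. For each hard job, apply Lemma~\ref{lem:cover} and serve the uncovered edges directly. The latter takes $O((M^2/h)g^2\log n)=O((m^2/h)\log n)$ time per job. As a chunk has $O(n/m)$ jobs, all of this takes $O((nm/h)\log n)$ time per chunk.

Sort the requests of all chunks by key, and let $\mu:=9mg$. For each key that occurs, collect the input and output labels of its requests and build the matrix on these labels. By Lemma~\ref{lem:keys} it has at most $\mu$ rows and columns. Each request gives a vector indexed by all collected input labels, where we put the value $v_0-2\Lambda$ at labels that are not its own. Matrix entries are at most $\Lambda$, so these extra values produce only sums below $v_0$, and such sums have no effect when offered.

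Stack the vectors in batches of $\mu$, and multiply each batch by the matrix using one $(\max,+)$-product of size $\mu$, padding as needed. For each request, read off its own output labels and make the offers of Observation~\ref{obs:serve}. All edges are now served, so the profiles are correct by Lemma~\ref{lem:pieces}(i).

A key with $\nu$ requests needs $\lceil\nu/\mu\rceil$ products. Together with building the matrix, these take $O(\nu\mu^{2-\eps}+\mu^{3-\eps})$ time. Keys, sorting and labels take a further $O(\mu\log n)$ time per request. By \eqref{eq:param},
\[
\mu\leq\mu^{2-\eps}=O(m^2g^2/h^4)=O(m^2/h^3).
\]
A chunk has $O(h^2n/m)$ requests, so the time charged to requests is $O((nm/h)\log n)$ per chunk. The terms $\mu^{3-\eps}$, one for each key, sum to
\[
O\big(n^2M\cdot mg\cdot m^2/h^3\big)=O(n^2m^4/h^3).\qedhere
\]
\end{proof}

\subsection{The dynamic-programming algorithm in phases}
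We cannot apply Lemma~\ref{lem:batch} to all rows at once, since row $(\tau,j+1)$ depends on row $(\tau,j)$. Applying it once for each $j$ would pay its second term too often. We therefore advance through the costs $c$, in all rows simultaneously.

Let $H:=m\lceil(n+1)/(mh)\rceil=O(n/h)$. Divide $\{0,\dots,n\}$ into at most $h$ \emph{phases} of $H$ consecutive values, the last one possibly shorter. All table entries start at $v_0$. At the beginning of a phase $[c_1,c_2)$ the following invariant holds: entries with index below $c_1$ are final, and every other entry is the maximum of $v_0$ and its terms in \eqref{eq:dp} with $c<c_1$. The phase has three steps, of which the last phase needs only the first.
\begin{enumerate}
\item For $j=0,1,\dots,n$ in this order, and for every row $(\tau,j+1)$, evaluate the terms of \eqref{eq:dp} with $c_1\leq c\leq c'<c_2$ one by one. Now all entries with index below $c_2$ are final.
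\item For every row $(\tau,j+1)$, partition the indices $c\in[c_1,c_2)$ according to the pair
\[
\big(\floor{c/m},\ \floor{r(X_{\tau,j}(c))/m}\big).
\]
Each class, with $\bar c:=m\floor{c/m}$, gives a chunk with threshold $\tau$ and sources $(c-\bar c,X_{\tau,j}(c))$. Compute the profiles of all these chunks with one application of Lemma~\ref{lem:batch}.
\item For each chunk and each $c'$ with $c_2\leq c'\leq n$, update the entry $X_{\tau,j+1}(c')$ with $Y(c'-\bar c+\tau)$.
\end{enumerate}
In Step~3 we have $m\leq c'-\bar c+\tau\leq2n$, because $\bar c+m\leq c_2$ and $\tau\leq n$. The value $Y(c'-\bar c+\tau)$ is exactly the largest term of \eqref{eq:dp} coming from the chunk. So the invariant is maintained.

Step~1 takes $O(hH^2\log n)$ time per row over all phases, hence $O((n^3/h)\log^2n)$ in total. The pairs in Step~2 form a chain, so a row gives $O(n/m)$ chunks over all phases. There are thus $O((n^2/m)\log n)$ chunks altogether, and Steps~2 and~3 take time
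\[
O\Big(\frac{n^2\log n}{m}\cdot\frac{nm\log n}{h}+h\cdot\frac{n^2m^4}{h^3}\Big)=O\Big(\frac{n^3\log^2n}{h}\Big).
\]

For each row we then record the least $c$ with $X_{\tau,j}(c)=v_{n+1}$, if there is one. Formula \eqref{eq:value} gives each value $\Gamma_{k,\ell}(V)$ in $O(n/k)$ time, and all of them in $O(n^2\log n)$ time. To find a strategy we trace \eqref{eq:dp} backwards through $k+1$ rows, trying all $c$ in each. We have proved our main result.

\begin{theorem}\label{thm:main}
Let $0<\eps\leq1$, and suppose that the $(\min,+)$-product of two real $\mu\times\mu$ matrices can be computed in $O(\mu^{3-\eps})$ time. Then for any multiset $V$ of $n$ voters in $\Reals^1$, all values $\Gamma_{k,\ell}(V)$ with $1\leq k,\ell\leq n$ can be computed in $O(n^{3-\eps/16}\log^2n)$ total time. Afterwards, an optimal strategy for any given $k$ and $\ell$ can be found in $O(kn\log n)$ time. The reduction is deterministic; if the product algorithm is Las Vegas, the first bound holds in expectation.
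\end{theorem}

\begin{corollary}\label{cor:main}
For $n$ voters in $\Reals^1$, all values $\Gamma_{k,\ell}(V)$ with $1\leq k,\ell\leq n$, and an optimal strategy for one given pair $k,\ell$, can be computed
\begin{enumerate}
\item[(i)] by a Las Vegas algorithm on the real RAM in $O(n^{2.9999})$ expected time;
\item[(ii)] deterministically on the real RAM in $O(n^{3-\delta})$ time, for some constant $\delta>0$;
\item[(iii)] deterministically on the word RAM in $O(n^{2.99997})$ time, if the coordinates are integers of absolute value $n^{O(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i) take $\eps=0.002$ from~\cite{avw}, and for (ii) use~\cite{chan}. In case (iii), all numbers computed by the reduction are integers of absolute value $n^{O(1)}=\mu^{O(1)}$. So the integer algorithm of~\cite{avw} applies, with $\eps=0.0005$. In each case, rounding up the exponent absorbs the logarithms.
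\end{proof}

\section{A faster algorithm for large \texorpdfstring{$k$}{k} and bounded spread}\label{sec:spread}
We now fix $k<n$ and put $T:=\floor{n/(k+1)}\geq1$. By Lemma~\ref{lem:dp} we need only the $O(n)$ rows with $\tau\leq T$ and $j\leq k+1$. We will compute each from its predecessor without matrix products. The idea, familiar from well-separated pair decompositions~\cite{ck}, is that most pairs of groups of voters are so far apart that their exact positions do not matter.

\mypara{Zones.}
Let $z_s:=v_{sT}$. The \emph{source zone} of a point $x\in D$ is $\floor{r(x)/T}$, and its \emph{target zone} is $\floor{r^-(x)/T}$. There are $O(k)$ zones of each kind, and a point in zone $s$ of either kind lies in $[z_s,z_{s+1}]$. A pair $(s,s')$ of a source zone and a target zone, with $s\leq s'$, is \emph{far} if
\[
s'\geq s+3\qquad\text{and}\qquad 2(z_{s'-1}-z_{s+2})\geq z_{s'+1}-z_s,
\]
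and \emph{near} otherwise.

\begin{lemma}\label{lem:far}
If $x$ has source zone $s$, $y$ has target zone $s'$, and $(s,s')$ is far, then $x<y$ and $\cost_\tau(x,y)=r^-(y)-r(x)-2\tau$ for all $\tau\leq T$. There are $O(k\log2\Delta)$ near pairs.
\end{lemma}
\begin{proof}
Let $i:=r(x)$ and $i':=r^-(y)$. The gap contains $N=i'-i>2T\geq2\tau$ voters. Any $N-\tau+1$ consecutive voters in the gap start at an index at most $i+\tau\leq(s+2)T$, and end at an index at least $i'-\tau+1\geq(s'-1)T$. They therefore span a length of at least $z_{s'-1}-z_{s+2}\geq(y-x)/2$. Hence $a(x,y)\leq N-\tau$, and the cost is $N-2\tau$.

There are $O(k)$ near pairs with $s'<s+3$. Any other near pair satisfies
\[
z_{s'-1}-z_{s+2}<(z_{s+2}-z_s)+(z_{s'+1}-z_{s'-1}).
\]
The left side is less than twice the larger summand on the right. So at least one of the following holds:
\[
z_{s'-1}-z_{s}>\tfrac32\,(z_{s'-1}-z_{s+2}),\qquad\qquad z_{s'+1}-z_{s+2}>\tfrac32\,(z_{s'-1}-z_{s+2}).
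\]
Fix $s'$, and let $s$ decrease through the values of one parity. Whenever the first inequality holds, the distance $z_{s'-1}-z_s$ becomes positive or grows by a factor more than $3/2$, and it never decreases. All positive distances among $v_0,\dots,v_{n+1}$ lie in $[w/\Delta,7w]$, so this happens $O(\log2\Delta)$ times. Symmetrically, for fixed $s$ the second inequality holds for $O(\log2\Delta)$ values of $s'$.
\end{proof}

Fix a row $X:=X_{\tau,j}$ with $\tau\leq T$. An index $c$ is \emph{essential} if $c=0$ or $X(c)>X(c-1)$. Since the reach is non-decreasing in $t$, only essential indices are needed in \eqref{eq:dp}. We will use the bounds
\begin{equation}\label{eq:sandwich}
\max\{0,N-2\tau\}\leq\cost_\tau\leq\max\{0,N-\tau\},
\end{equation}
which follow from $a\leq N$.

\begin{lemma}\label{lem:essential}
For each source zone, at most $2T+2$ essential indices $c$ have $X(c)$ in that zone.
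\end{lemma}
\begin{proof}
This is clear for $j=0$, so let $j\geq1$ and consider zone $s$. At most one essential index has $X(c)=z_s$. Let $c<c'$ be two of the others. Since $X(c)>z_s$, the interval $[X(c),X(c')]$ contains fewer than $T$ voters. Take a partial strategy realizing $X(c)$ and move its last point to $X(c')$. By \eqref{eq:sandwich} its cost grows by at most $T+\tau\leq2T$. As $c'$ is essential, it follows that $c'\leq c+2T$.
\end{proof}

\mypara{Computing the next row.}
To \emph{extend} an index $c$ into target zone $s'$, put $x:=X(c)$. For every integer $e\geq0$ with $c+e\leq n$ and
\begin{equation}\label{eq:window}
(s'-2)T-r(x)\leq e\leq(s'+1)T-r(x),
\end{equation}
update entry $c+e$ of the next row with $R_\tau(x,e+\tau)$. This takes $O(T\log n)$ time. By \eqref{eq:sandwich}, the number $e=\cost_\tau(x,y)$ satisfies \eqref{eq:window} for every $y>x$ in target zone $s'$. The next row is computed as follows.
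\begin{enumerate}
\item Initialize it as a copy of $X$.
\item For each near pair $(s,s')$, extend into $s'$ every essential index $c$ with $X(c)$ in source zone $s$.
\item For each target zone $s'$, consider the essential indices $c$ for which $X(c)$ lies in a source zone $s$ with $(s,s')$ far. If there are any, extend into $s'$ one that maximizes $r(X(c))-c$.
\item Replace the row by its prefix maxima.
\end{enumerate}

\begin{lemma}\label{lem:row}
Given the list of near pairs, this procedure computes $X_{\tau,j+1}$ in $O(kT^2\log n\log2\Delta)$ time.
\end{lemma}
\begin{proof}
No entry exceeds its true value, by \eqref{eq:dp} and since the true row is non-decreasing. Let $y:=X_{\tau,j+1}(c')$. If $y=X(c')$, Step~1 finds it. Otherwise $y>X(c')$, and there is an essential $c\leq c'$ such that $x:=X(c)<y$ and $c+\cost_\tau(x,y)\leq c'$. Let $s$ be the source zone of $x$ and $s'$ the target zone of $y$. Then $s\leq s'$.

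If $(s,s')$ is near, Step~2 writes a value at least $y$ at index $c+\cost_\tau(x,y)$. If it is far, let $c^*$ be the index chosen for $s'$ in Step~3. By Lemma~\ref{lem:far},
\[
c^*+\cost_\tau(X(c^*),y)\leq c+\cost_\tau(x,y)\leq c',
\]
so Step~3 writes a value at least $y$ at an index at most $c'$. In both cases Step~4 carries the value to $c'$.

By Lemmas~\ref{lem:far} and~\ref{lem:essential} there are $O(kT\log2\Delta)$ extensions. For Step~3, store the best index of each source zone in a range-maximum tree. The zones that are far from $s'$ form a union of intervals, at most one more than the number of near pairs containing $s'$. So $O(k\log2\Delta)$ queries suffice in total. The remaining work takes $O(n\log n)=O(kT\log n)$ time.
\end{proof}

The near pairs can be listed once, in $O(k^2)$ time. There are $O(n)$ rows and $kT^2\leq n^2/k$. The preprocessing of Lemma~\ref{lem:reach} and the recovery of a strategy take $O(n^2\log n)$ time. This gives our second result.

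\begin{theorem}\label{thm:spread}
Let $V$ be a multiset of $n$ voters in $\Reals^1$, not all equal, with spread $\Delta$. For any $k<n$ and any $\ell$, the value $\Gamma_{k,\ell}(V)$ and an optimal strategy for \PlP can be computed deterministically in $O((n^3/k)\log n\log2\Delta)$ time.
\end{theorem}

\section{Concluding remarks}
We have shown that the one-round discrete Voronoi game on a line is solvable in truly subcubic time. Any improvement for the real $(\min,+)$-product carries over through Theorem~\ref{thm:main}. The loss of a factor 16 has two causes: our matrices have size only about $n^{1/4}$, and saving a factor $h$ requires a saving of $h^4$ in the product. We do not know whether either can be avoided, and we prove no lower bound.

For polynomial spread and $k=\Omega(n)$, Theorem~\ref{thm:spread} gives near-quadratic time. It is natural to ask whether subquadratic time is possible in this range, and what the best exponent is when $k$ is a fixed constant.

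\end{document}
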